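# Where Multi-Objective Stein Variational Gradient Descent Puts Its Mass on the Pareto Front

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Tong and Liu introduced multi-objective Stein variational gradient descent (MOO-SVGD) and Langevin dynamics (MOO-LD). They proved concentration near the Pareto set and left open how the mass is distributed along it. We first improve their MOO-SVGD bound from order $(\sigma+\alpha/\sigma)^2$ to order $\sigma^2+\alpha$, where $\sigma$ is the bandwidth and $\alpha$ the temperature. Our bound needs neither convexity nor a Lipschitz descent direction. We then identify the limiting distributions. As the bandwidth vanishes, mean-field MOO-SVGD converges in time average to the normalized *square root* of the MOO-LD density at half the temperature. At low temperature, for any number of regular strongly convex objectives, both limits are determined by an explicit reflected diffusion on the Pareto set. They need not be even: for two isotropic quadratics with different curvatures, both collapse to one end of the front as the dimension grows.

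## 1 Introduction

A method for profiling a Pareto front must reach the front and then spread over it. Liu, Tong and Liu [1] address both tasks by inserting the multiple gradient descent (MGD) direction $g$ into SVGD [2] and into Langevin dynamics.

Their main guarantee [1, Theorem 3.2] concerns the first task. For a Gaussian kernel truncated at radius $m_d\sigma$, it bounds a kernel-weighted mean of $|g|^2$ at equilibrium by
$$\frac{m_d^2}{2c_1^2}\Big(L\sigma+\frac{\alpha}{\sigma}\Big)^2. \tag{1}$$
It assumes that the objectives are $c_1$-strongly convex with bounded third derivatives, that $|g|^2$ is $C^1$, and that $g$ is $L$-Lipschitz. The last condition can fail for polynomial objectives [3], and the bound diverges as $\sigma\to0$. It also cannot distinguish an even covering of the front from a point mass. Because $g$ is generally not a gradient, there is no Gibbs formula for the limit, and [1, Section 6] poses evenness as an open question.

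We strengthen this theorem in three steps.

1. We prove a bound of order $\sigma^2+\alpha$, with the optimal coefficient of $\alpha$, for smooth nonconvex objectives. It also holds for finitely many particles (Theorem 3.1).
2. We identify the long-time distribution itself, without kernel weighting, in the narrow-kernel limit (Theorem 3.2).
3. We compute the low-temperature limits of MOO-LD and MOO-SVGD on the Pareto set (Theorems 3.3 and 3.4). This answers the evenness question in that regime.

## 2 Background

Let $f_1,\dots,f_m:\mathbb R^d\to\mathbb R$ be the objectives, and write $f_\lambda=\sum_i\lambda_if_i$ for $\lambda$ in the probability simplex. We write $\gamma_\Sigma$ for the centered Gaussian density with covariance $\Sigma$, $W_2$ for the Wasserstein distance, and $\langle x\rangle=(1+|x|^2)^{1/2}$.

**Multiple Gradient Descent** The MGD direction $g(x)$ is the point of least norm in the convex hull of the $\nabla f_i(x)$ [4, 5]. It is continuous for $C^1$ objectives. Its optimality conditions are
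$$\mu_i(x):=\nabla f_i(x)\cdot g(x)-|g(x)|^2\ge0, \tag{2}$$
with equality whenever $\nabla f_i(x)$ has positive weight in $g(x)$.

**Assumption 1.** *Each $\nabla f_i$ is $c_2$-Lipschitz, and $f_1$ is bounded below.*

**Assumption 2.** *There are $c,C>0$ with $x\cdot\nabla f_i(x)\ge c|x|^2-C$ for all $i$ and $x$.*

**MOO-SVGD** With $k(x,y)=\gamma_{\sigma^2I}(x-y)$, the velocity field of [1] is
$$v_\rho(x)=\int k(x,y)\Big[-g(y)+\frac{\alpha}{\sigma^2}(x-y)\Big]\rho(dy).$$
A *flow* is a $W_1$-continuous curve $\rho_t=(X_t)_\#\rho_0$, where $\dot X_t=v_{\rho_t}(X_t)$ and $X_0=\mathrm{id}$. An *equilibrium* is a constant flow. Empirical measures give the particle system.

Under Assumption 1, each derivative of $v_\rho$, including order zero, is bounded by a multiple of $\int\langle x\rangle d\rho$. Flows therefore exist, by the Euler scheme and Arzelà–Ascoli, and moments stay finite. Our results hold for every flow. We call a probability density *admissible* if its entropy and all its moments are finite.

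**MOO-LD** The diffusion $dx_t=-g(x_t)dt+\sqrt{2\alpha}\,dW_t$ has generator $\mathcal L_\alpha=\alpha\Delta-g\cdot\nabla$. We use the following standard facts under Assumptions 1 and 2 [6, Chapters 1–5]. Exactly one probability measure $\pi_\alpha$ solves $\mathcal L_\alpha^*\pi_\alpha=0$. It is invariant for the diffusion and has all moments. Its density is positive, continuous, and in $W^{1,q}_{\rm loc}$ for every $q<\infty$.

## 3 Limiting Distributions of the Particle Dynamics

All proofs are in Appendix A.

### 3.1 Multi-Objective Stein Variational Gradient Descent

Put $\Gamma_t(dx,dy)=k(x,y)\rho_t(dx)\rho_t(dy)$, and let $Z_t$ be its mass. The quantity bounded by (1) is $Z^{-1}\int|g(x)|^2d\Gamma$.

**Theorem 3.1.** *Let Assumption 1 hold and let $\rho_0$ have a finite second moment. Put $d_*=d$, or $d_*=\min(d,2\log n)$ for $n$ particles. Then*
$$\frac1T\int_0^T\Big[\int|g(x)|^2d\Gamma_t-(c_2\alpha+c_2^2\sigma^2)d_*Z_t\Big]dt\le\frac2T\Big(\int f_1d\rho_0-\inf f_1\Big).$$
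*If $\rho_0$ is an equilibrium, then*
$$\Big(\frac1Z\int|g(x)|^2d\Gamma\Big)^{1/2}\le\sqrt{c_2\alpha d_*/2}+c_2\sigma\sqrt{d_*}.$$
*For the truncated kernel and formal kernel gradient of [1], both bounds hold with $d_*=m_d^2$.*

The coefficient of $\alpha$ is optimal. If all $f_i=c_2|x|^2/2$, then $\gamma_{(\alpha/c_2)I}$ is an equilibrium with $Z^{-1}\int|g|^2d\Gamma\ge c_2\alpha d/2$.

The next theorem identifies the distribution. Define
$$\varrho_\alpha=\sqrt{\pi_{\alpha/2}}\Big/\int\sqrt{\pi_{\alpha/2}}.$$

**Theorem 3.2 (Square-root law).** *Let Assumptions 1 and 2 hold, and fix $\alpha>0$ and an admissible $\rho_0$. Let $\sigma_n\to0$ and $T_n\to\infty$ at arbitrary rates. Any flows $\rho^n$ from $\rho_0$ with bandwidths $\sigma_n$ satisfy*
$$\frac1{T_n}\int_0^{T_n}W_2(\rho^n_t,\varrho_\alpha)^2dt\to0.$$
*Likewise, any admissible equilibria with bandwidths $\sigma_n$ converge to $\varrho_\alpha$ in $W_2$.*

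If $g=\nabla V$, then $\varrho_\alpha=\pi_\alpha\propto e^{-V/\alpha}$. Section 5 shows that the two laws can differ for MGD.

### 3.2 Multi-Objective Langevin Dynamics

Let $\mathcal P$ be the Pareto set, let $h=(f_1-f_m,\dots,f_{m-1}-f_m)$, and let $J$ be the Jacobian of $h$.

**Assumption 3.** *Each $f_i$ is $C^\infty$ with $c_1I\preceq\nabla^2f_i\preceq c_2I$, where $c_1>0$. Moreover, $J$ has rank $m-1\ge1$ on $\mathcal P$.*

This implies Assumptions 1 and 2. The rank condition is the usual one under which $\mathcal P$ is a curved simplex [7]. For $m=2$ it only says that the two minimizers differ.

The map $h$ is a diffeomorphism from $\mathcal P$ onto $\mathcal D=h(\mathcal P)$, the projection of the Pareto front along $(1,\dots,1)$. For $s\in\mathcal D$, let $x_s$ be the corresponding Pareto point, and let $\lambda(s)$ be the weight for which $x_s$ minimizes $f_\lambda$. The faces of $\mathcal D$ are $\mathcal D_i=\{\lambda_i=0\}$.

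Set $n_i=-e_i$ for $i<m$ and $n_m=(1,\dots,1)\in\mathbb R^{m-1}$. By (2),
$$-Jg=\sum_{i=1}^m\mu_in_i. \tag{3}$$
So MGD conserves $h$ while all weights are positive, and pushes it along $n_i$ when the $i$th weight vanishes. This suggests a diffusion on $\mathcal D$, reflected along the $n_i$, with generator
$$\mathcal A\varphi=\operatorname{tr}(a\nabla^2\varphi)+b\cdot\nabla\varphi,\qquad a(s)=JJ^\top(x_s),\quad b(s)=\Delta h(x_s).$$

**Theorem 3.3.** *Under Assumption 3, exactly one probability measure $p$ on $\mathcal D$ admits finite measures $\beta_i\ge0$ on $\mathcal D_i$ such that*
$$\int\mathcal A\varphi\,dp+\sum_i\int n_i\cdot\nabla\varphi\,d\beta_i=0\qquad\text{for all smooth }\varphi. \tag{4}$$
*It has a density $p(s)$, smooth in the interior $\mathcal D^\circ$. Let $\nu_{\rm LD}$ be its image under $s\mapsto x_s$. Then $W_2(\pi_\alpha,\nu_{\rm LD})\to0$ as $\alpha\to0$.*

### 3.3 The Limit of MOO-SVGD on the Pareto Set

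Square roots are not continuous under weak convergence, so Theorem 3.3 does not determine the limit of $\varrho_\alpha$. We prove a limit theorem in total variation that also resolves the fluctuations transverse to $\mathcal P$ (Lemma A.3).

Put $r=d-m+1$. At $x_s$, let $H=\nabla^2f_{\lambda(s)}$, let the $r$ columns of $N$ be an orthonormal basis of $\ker J$, and put $A=N^\top HN$. Let $\Sigma(s)\succ0$ be the solution of
$$A\Sigma+\Sigma A=2A^{-1}N^\top H^2NA^{-1}. \tag{5}$$
Its determinant does not depend on the choice of $N$, and is $1$ by convention when $r=0$.

**Theorem 3.4 (Main theorem).** *Under Assumption 3, let $\nu_{\rm SVGD}$ be the image under $s\mapsto x_s$ of the probability density on $\mathcal D$ proportional to*
$$\sqrt{p(s)}\,\Big(\frac{\det\Sigma(s)}{\det a(s)}\Big)^{1/4}. \tag{6}$$
*For every admissible $\rho_0$ and any MOO-SVGD flows $\rho^{\alpha,\sigma}$ from $\rho_0$,*
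$$\lim_{\alpha\to0}\ \lim_{\sigma\to0,\ T\to\infty}\ \frac1T\int_0^TW_2(\rho_t^{\alpha,\sigma},\nu_{\rm SVGD})^2dt=0.$$

## 4 Related Works

**Particle Methods for Pareto Fronts** The closest results are Theorems 3.2 and 3.4 of [1], which bound moments of $|g|$. Ren et al. [8] design a Wasserstein–Fisher–Rao gradient flow whose limit minimizes a prescribed energy. Borghi, Herty and Pareschi [9] spread scalarization weights by repulsion. These works change the dynamics and do not identify the limits of MOO-SVGD or MOO-LD.

**Theory of SVGD** Mean-field, long-time and finite-particle results for a given target include [10, 11, 12]. Carrillo, Skrzeczkowski and Warnett [13] show that SVGD with a concentrating kernel converges to a local gradient flow with quadratic mobility. That mobility also underlies our square-root law. Theorem 3.2 differs in having a non-gradient drift, no given target, and a time horizon that diverges at an arbitrary rate.

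**Small-Noise Limits and Reflection** Diffusion along a manifold of equilibria goes back to Katzenberger [14] and was applied to stochastic gradient descent in [15]. Here the manifold has corners, and we need convergence of stationary densities. Equation (4) is a basic adjoint relationship; see [16] for general characterizations. Our uniqueness proof uses Kurtz's time change [17] and an exponential weight in the style of Lions and Sznitman [18]. The passage from weak to strong convergence uses the singular-integral idea behind Allard's strong constancy lemma, as in [19].

## 5 Examples

**Two Objectives** Here $\mathcal D$ is an interval, and (4) gives $(ap)'=bp$ in its interior. Thus
$$p(s)\propto\frac1{|\nabla h(x_s)|^2}\exp\Big(\int^s\frac{\Delta h(x_u)}{|\nabla h(x_u)|^2}du\Big).$$

**Isotropic Quadratics** In this case both limits have closed forms for every $m$.

**Corollary 5.1.** *Let $f_i=\frac{\omega_i}2|x-z_i|^2$, with $\omega_i>0$ and affinely independent $z_i$. Let $\ell$ be the affine function on $\mathcal P=\operatorname{conv}\{z_i\}$ with $\ell(z_i)=1/\omega_i$. With respect to surface measure on $\mathcal P$,*
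$$\nu_{\rm LD}\propto\ell^{\,d-m+1},\qquad\nu_{\rm SVGD}\propto\ell^{\,3(d-m+1)/4}.$$

For $d\ge m$, either law is uniform on $\mathcal P$ exactly when all curvatures agree. They do agree in the quadratic experiment of [1, Appendix G], where both methods performed well.

Now take $\omega_1=2$, $\omega_2=1$, $z_1=0$ and $z_2=e_1$. The Pareto front does not depend on $d$, but $\nu_{\rm SVGD}$ has density proportional to $(1+t)^{3(d-1)/4}$ at $te_1$. Hence
$$\nu_{\rm SVGD}\{t\le1-\delta\}\le(1-\delta/2)^{(3d+1)/4}.$$
For $d=100$, more than 97% of the mass lies on the last tenth of the Pareto set. MOO-LD collapses faster.

## 6 Conclusion, Limits, and Open Questions

We sharpened the concentration theorem of [1] and determined where both dynamics place their mass. Theorems 3.2–3.4 give no rates. The MOO-SVGD limits concern time averages of the mean-field flow, with a kernel on the decision variables and with $\sigma\to0$ before $\alpha\to0$. They do not require admissible equilibria to exist, and we do not prove that they do. The experiments of [1] use few particles and a kernel on objective values. The distribution in that regime remains open, as does last-iterate convergence.

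## A Proofs

Throughout, $\|\cdot\|$ and $(\cdot,\cdot)$ denote the norm and inner product of $L^2(\mathbb R^d)$.

### A.1 Concentration

By the symmetry of $\Gamma_t$,
$$\frac d{dt}\int\psi\,d\rho_t=\int\Big[-\nabla\psi(x)\cdot g(y)+\frac{\alpha}{2\sigma^2}(\nabla\psi(x)-\nabla\psi(y))\cdot(x-y)\Big]d\Gamma_t. \tag{7}$$
Let $\eta=\gamma_{\sigma^2I/2}$, $w=\eta*\rho_t$ and $G=\eta*(g\rho_t)$. Then
$$Z_t=\|w\|^2,\qquad v_{\rho_t}=-\eta*(G+\alpha\nabla w).$$

*Proof of Theorem 3.1.* We first show that
$$\int|x-y|^2d\Gamma\le d_*\sigma^2Z. \tag{8}$$
For $d_*=d$, this follows from
$$0\le\|\nabla w\|^2=\sigma^{-2}\int\big(d-|x-y|^2/\sigma^2\big)d\Gamma.$$
For $n$ particles, the diagonal terms give $Z\ge k(0,0)/n$. Jensen's inequality then gives
$$\frac1Z\int\frac{|x-y|^2}{2\sigma^2}d\Gamma\le\log\frac{k(0,0)}Z\le\log n.$$
For the truncated kernel, (8) is immediate and (7) is unchanged.

By (2), $\nabla f_1(x)\cdot g(y)\ge|g(y)|^2-c_2|x-y||g(y)|$. Put $I=\int|g(y)|^2d\Gamma$. Then (7) and (8) yield
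$$\frac d{dt}\int f_1d\rho_t\le-I+c_2\sigma\sqrt{d_*ZI}+\tfrac12c_2\alpha d_*Z.$$
At equilibrium, solve this quadratic inequality for $\sqrt I$. In general, bound the middle term by $\frac12I+\frac12c_2^2\sigma^2d_*Z$ and integrate in time. ∎

### A.2 The Square-Root Law

*Proof of Theorem 3.2.* Write $\mathbb E$ for the average over $t\in[0,T_n]$, and assume $\sigma=\sigma_n\le1\le T_n$. Constants do not depend on $n$. For equilibria the proof is the same, except that all differences between times $0$ and $T_n$ vanish.

**Step 1: Moments.** Take $\psi=\langle x\rangle^{2q}$ in (7), for an integer $q\ge1$, and put $\zeta=(x-y)/\sigma$. The field $g$ has linear growth and inherits the inequality in Assumption 2. By Young's inequality, the integrand is at most
$$-\nabla\psi(y)\cdot g(y)+C(|\zeta|\langle y\rangle+|\zeta|^2)(\langle y\rangle+|\zeta|)^{2q-2}\le-c\langle y\rangle^{2q}+C\langle\zeta\rangle^{2q}.$$
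Since $\langle\zeta\rangle^{2q}k\le C\gamma_{2\sigma^2I}(x-y)$, we have $\int\langle\zeta\rangle^{2q}d\Gamma\le C\|\eta*w\|^2\le C\|w\|^2$. Also,
$$w(z)^2=\int\gamma_{\sigma^2I/4}\Big(z-\frac{x+y}2\Big)d\Gamma,$$
so $\|\langle z\rangle^qw\|^2\le C\int\langle y\rangle^{2q}d\Gamma$. Hence
$$\frac d{dt}\int\langle x\rangle^{2q}d\rho_t\le-c\|\langle z\rangle^qw\|^2+C\|w\|^2. \tag{9}$$
In particular, $\mathbb E\|\langle z\rangle^qw\|^2\le C_q(1+\mathbb E\|w\|^2)$.

**Step 2: Commutators and entropy.** Let $\phi$ be continuous with linear growth. For each $\epsilon>0$,
$$|\phi(x)-\phi(z)|\le\epsilon\langle z\rangle^2+C_\epsilon|x-z|.$$
Indeed, the growth bound gives this when $|z|$ is large or $|x-z|\ge1$, and uniform continuity gives it otherwise. Since $|z|\eta(z)\le C\sigma(\eta*\eta)(z)$, it follows that
$$\|\eta*(\phi\rho_t)-\phi w\|\le\epsilon\|\langle z\rangle^2w\|+C_\epsilon\sigma\|w\|. \tag{10}$$
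Thus $\mathbb E\|G\|^2\le C(1+\mathbb E\|w\|^2)$.

By change of variables, the entropy $\operatorname{Ent}(\rho)=-\int\rho\log\rho$ satisfies
$$\frac d{dt}\operatorname{Ent}(\rho_t)=\int\nabla\cdot v_{\rho_t}\,d\rho_t=(\nabla w,G+\alpha\nabla w).$$
Gaussians maximize entropy at a given second moment. So (9) gives $\operatorname{Ent}(\rho_{T_n})\le C+C\log(1+T_n\mathbb E\|w\|^2)$, and therefore
$$\alpha\mathbb E\|\nabla w\|^2+\mathbb E(\nabla w,G)\le o(1)(1+\mathbb E\|w\|^2). \tag{11}$$
It follows that $\mathbb E\|\nabla w\|^2\le C(1+\mathbb E\|w\|^2)$. Because $\int w=1$, Nash's inequality gives $\|w\|^2\le\epsilon\|\nabla w\|^2+C_\epsilon$. We conclude that
$$\mathbb E\|\nabla w\|^2+\mathbb E\|\langle z\rangle^qw\|^2+\mathbb E\int\langle z\rangle^qw\le C_q\quad\text{for all }q, \tag{12}$$
where the last term is bounded by Cauchy–Schwarz. The left side of (10) now tends to zero in mean square.

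**Step 3: The mean of $w^2$.** Put $R_n=(\mathbb Ew^2)^{1/2}$, a smooth positive function. Since $R_n\nabla R_n=\mathbb E\,w\nabla w$,
$$\mathbb E\|\nabla w\|^2=\|\nabla R_n\|^2+\mathbb E\|\nabla w-w\nabla\log R_n\|^2. \tag{13}$$
By (12) and Rellich's theorem, every subsequence has a further subsequence along which $R_n\to R$ weakly in $H^1$ and strongly in every polynomially weighted $L^2$ space. The convergence then also holds in $L^1$. As $R_n\ge\mathbb Ew$, we have $\int R\ge1$.

For $\psi\in C_c^\infty$, averaging $\frac d{dt}\int\psi\,d\rho_t$ gives
$$\mathbb E\big(\eta*(\rho_t\nabla\psi),\,G+\alpha\nabla w\big)=O(1/T_n).$$
By (10), the limit is
$$\int\nabla\psi\cdot(gR^2+\alpha R\nabla R)=0. \tag{14}$$
This says that $\mathcal L^*_{\alpha/2}R^2=0$. So $R$ is a positive multiple of $\varrho_\alpha$.

**Step 4: No fluctuations in time.** The flux in (14) is integrable. We may therefore test with $\log R$ truncated to $[-K,K]$, by inserting a spatial cutoff and removing it. Letting $K\to\infty$ gives
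$$-(gR,\nabla R)=\alpha\|\nabla R\|^2.$$
On the other hand, (10) and (11) give
$$\alpha\mathbb E\|\nabla w\|^2\le-(gR_n,\nabla R_n)+o(1)\to\alpha\|\nabla R\|^2.$$
By (13) and weak lower semicontinuity, $R_n\to R$ strongly in $H^1$, and the last term of (13) tends to zero.

Fix a ball $\Omega$. There $R$ is bounded above and below, and $\nabla\log R\in L^q$ for all $q<\infty$. By Sobolev embedding,
$$\mathbb E\int_\Omega w^2|\nabla\log R_n-\nabla\log R|^2=\int_\Omega|\nabla R_n-R_n\nabla\log R|^2\to0.$$
Hence $\mathbb E\int_\Omega|\nabla(w/R)|^2\to0$. Poincaré's inequality provides numbers $\kappa=\kappa(n,t)$ with $\mathbb E\int_\Omega|w-\kappa\varrho_\alpha|\to0$. Both $w$ and $\varrho_\alpha$ have mass one, so
$$\int|w-\varrho_\alpha|\le2\int_\Omega|w-\kappa\varrho_\alpha|+2\int_{\Omega^c}(w+\varrho_\alpha).$$
Enlarging $\Omega$ and using (12), we obtain $\mathbb E\int|w-\varrho_\alpha|\to0$, and then $\mathbb E\int|z|^2|w-\varrho_\alpha|\to0$. This implies $\mathbb EW_2(w,\varrho_\alpha)^2\to0$. Finally, $W_2(w,\rho_t)^2\le d\sigma^2/2$. ∎

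### A.3 Geometry and the Reflected Diffusion

From now on Assumption 3 holds. Write $\theta=(\lambda_1,\dots,\lambda_{m-1})$, which ranges over a simplex $\Theta$, so that $f_\lambda=f_m+\theta\cdot h$. The set $\mathcal P$ consists of the minimizers of these functions.

By the implicit function theorem, on a convex neighborhood of $\Theta$ the minimizer has derivative $-H^{-1}J^\top$. Its image $s$ under $h$ therefore has derivative $-JH^{-1}J^\top\prec0$. So $\theta\mapsto s$ is a diffeomorphism, and $-s$ is strongly monotone on $\Theta$. With $B=(JH^{-1}J^\top)^{-1}$,
$$\partial_s\theta=-B,\qquad\nabla_\theta\lambda_i=-n_i,\qquad\nabla_s\lambda_i=Bn_i.$$
Let $\bar\theta$ be the barycenter of $\Theta$. The function $\varphi_0(s)=(\theta-\bar\theta)\cdot s-\min f_{\lambda(s)}$ has gradient $\theta-\bar\theta$. Thus
$$n_i\cdot\nabla\varphi_0=1/m\quad\text{on }\mathcal D_i. \tag{15}$$

The MGD weights at $x_s$ are unique, so any MGD weights at $x$ tend to $\lambda(s)$ as $x\to x_s$. Consequently,
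$$\mu_i=0\text{ near }x_s\text{ whenever }s\in\mathcal D\setminus\mathcal D_i. \tag{16}$$
For $s\in\mathcal D^\circ$ and $x$ near $x_s$, it follows that $g(x)$ is the orthogonal projection of $\nabla f_{\lambda(s)}(x)$ onto $\ker J(x)$. So $g$ is smooth there, with Jacobian $NN^\top H$ at $x_s$.

**Lemma A.1.** *For every integer $q\ge1$, $\int\operatorname{dist}(x,\mathcal P)^{2q}d\pi_\alpha\le C_q\alpha^q$. Moreover, $\int\mu_i\,d\pi_\alpha\le c_2d\alpha$.*

*Proof.* The second claim follows from $\int\mathcal L_\alpha f_i\,d\pi_\alpha=0$ and (2).

For the first, put $u_\lambda=f_\lambda-\min f_\lambda$ and use the merit function $u=\min_\lambda u_\lambda$ (cf. [20]). Strong convexity, smoothness and (2) give
$$u\ge\tfrac{c_1}2\operatorname{dist}(\cdot,\mathcal P)^2,\qquad g\cdot\nabla u_\lambda\ge|g|^2\ge2c_1u,\qquad|\nabla u_\lambda|^2\le2c_2u_\lambda.$$
The function $u^q$ is locally semiconcave and is touched from above at each point by some $u_\lambda^q$. Hence, as distributions,
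$$\mathcal L_\alpha u^q\le qu^{q-1}\big(-2c_1u+\alpha c_2(d+2q-2)\big).$$
Apply stationarity to mollifications of $u^q$ and pass to the limit, using that $\pi_\alpha$ has a density with all moments. This gives $\int u^qd\pi_\alpha\le C_q\alpha\int u^{q-1}d\pi_\alpha$. Induct on $q$. ∎

**Lemma A.2.** *Equation (4) determines a unique probability measure $p$. It gives no mass to $\partial\mathcal D$ and is smooth in $\mathcal D^\circ$.*

*Proof.* **Step 1: Regularity.** Test (4) with $\epsilon^2\phi(\lambda_i/\epsilon)$, where $\phi\in C_c^\infty(\mathbb R)$ and $\phi''(0)=1$. Letting $\epsilon\to0$ gives $\int_{\mathcal D_i}\nabla\lambda_i^\top a\nabla\lambda_i\,dp=0$, so $p(\mathcal D_i)=0$. In the interior, $\mathcal A^*p=0$, and elliptic regularity applies.

**Step 2: The process.** Consider the equation
$$dS=b(S)dt+\sqrt{2a(S)}\,dW+\sum_in_i\,dK_i,\qquad S\in\mathcal D, \tag{17}$$
where $K_i$ is continuous, starts at zero, is nondecreasing, and grows only when $S\in\mathcal D_i$. In the coordinate $\theta$, this is reflection in the convex set $\Theta$ along $B$ times the inward normal.

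By [21], such an equation has a unique strong solution from every point, provided that the convex set is compact with nonempty interior, the coefficients are bounded and Lipschitz, and $B\in C_b^2$ is symmetric and uniformly positive definite. Our coefficients extend from $\Theta$ with these properties.

Put $K=\sum_iK_i$. Itô's formula and (15) give $\mathbb EK_t\le C(1+t)$. To check the Feller property, let
$$V(s,\tilde s)=-(\theta-\tilde\theta)\cdot(s-\tilde s)\asymp|s-\tilde s|^2.$$
As $B$ is symmetric, for $s\in\mathcal D_i$ we have
$$n_i\cdot\nabla_sV=2(\lambda_i(s)-\lambda_i(\tilde s))+O(V)\le CV,$$
and likewise in $\tilde s$. For two solutions driven by the same noise, the $dt$ terms of $V$ are also $O(V)$, because $V$ is smooth and vanishes to second order on the diagonal. Thus $e^{-C(t+K_t+\tilde K_t)}V(S_t,\tilde S_t)$ is a supermartingale. So $S_t$ is continuous in probability in its starting point, and the process is Feller.

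An invariant law exists by compactness. By Itô's formula, every invariant law satisfies (4), so it is carried by $\mathcal D^\circ$. The process killed on leaving the connected set $\mathcal D^\circ$ has a positive transition density. Hence Lebesgue measure on $\mathcal D^\circ$ is absolutely continuous with respect to every invariant law. Distinct ergodic laws are mutually singular, so there is exactly one invariant law $p^*$.

Let $\varphi$ be continuous with $\int\varphi\,dp^*=0$. Compactness and uniqueness imply that $\mathbb E\,t^{-1}\int_0^t\varphi(S_u)du\to0$ uniformly in the starting point. The martingale strong law, applied to long time blocks, then gives
$$t^{-1}\int_0^t\varphi(S_u)du\to0\quad\text{a.s., for every initial law.} \tag{18}$$

**Step 3: Every solution of (4) equals $p^*$.** Put $\Lambda=p+\sum_i\beta_i$, $q_0=1_{\mathcal D^\circ}$ and $q_i=d\beta_i/d\Lambda$. Choose versions with $q_i=0$ off $\mathcal D_i$ and $\sum_{i=0}^mq_i=1$ on $\mathcal D$. Then $\mathcal G^*\Lambda=0$ for
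$$\mathcal G=q_0\mathcal A+\sum_{i\ge1}q_in_i\cdot\nabla.$$
The superposition principle [22, Theorem 2.6] states that a probability solution of a Fokker–Planck equation with bounded Borel coefficients is the family of marginals of a continuous solution of the martingale problem. So there is such a solution $Y$ for $\mathcal G$ with all marginals $\Lambda/\Lambda(\mathcal D)$. It stays in $\mathcal D$. Let $\tau(t)=\int_0^tq_0(Y_u)du$.

The clock $\tau$ is unbounded. Otherwise the martingale part of $\varphi_0(Y_t)$ would converge, and (15) would force $\varphi_0(Y_t)\to\infty$.

The clock is also strictly increasing. On an interval where it is constant, the martingale part of $Y$ is constant, and $\dot Y=v:=\sum_{i\ge1}q_in_i$ almost everywhere. At almost every time with $q_i>0$, the function $\lambda_i(Y)$ is at its minimum, so $n_i^\top Bv=0$. Summing with weights $q_i$ gives $v^\top Bv=0$. This contradicts $v\cdot\nabla\varphi_0=1/m$.

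Therefore $S=Y\circ\tau^{-1}$ is a continuous weak solution of (17). Its law is unique given its initial law, by Yamada–Watanabe. For $\varphi$ as in (18), since $\tau(T)\le T$,
$$\frac{\int\varphi\,dp}{\Lambda(\mathcal D)}=\mathbb E\frac1T\int_0^T(q_0\varphi)(Y_t)dt=\mathbb E\frac1T\int_0^{\tau(T)}\varphi(S_u)du\to0.$$
Hence $p=p^*$. ∎

### A.4 The Low-Temperature Limits

Extend $x_s$ to a contractible neighborhood of $\mathcal D$, and choose $N(s)$ smoothly there. Define
$$s(x)=h(x),\qquad y(x)=N(s)^\top(x-x_s).$$
At $x_s$, the Jacobian $M$ of $y$ satisfies $MN=I$ and annihilates the range of $H^{-1}J^\top$. So $M=A^{-1}N^\top H$. Thus $(s,y)$ are smooth coordinates on a neighborhood $\mathcal U$ of $\mathcal P$. The rows of $M-N^\top$ lie in the row space of $J$, so
$$dx=j(s,y)\,ds\,dy,\qquad j(s,0)=(\det a(s))^{-1/2}.$$

Fix $\chi\in C_c^\infty(\mathcal U;[0,1])$ equal to one near $\mathcal P$. On its support, $|y|\le C\operatorname{dist}(x,\mathcal P)$. For a measure $\nu$, let $\tilde\nu$ be the image of $\chi\nu$ under $x\mapsto(s,\xi)=(s,y/\sqrt\alpha)$. Extend $p$ by zero outside $\mathcal D$.

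**Lemma A.3.** *As $\alpha\to0$, $\tilde\pi_\alpha\to p(s)\gamma_{\Sigma(s)}(\xi)$ in $L^1$.*

*Proof.* Let $p_\alpha$ be the $s$-marginal of $\tilde\pi_\alpha$.

**Step 1: Weak convergence of $p_\alpha$.** Put $\beta_i^\alpha=h_\#(\chi\mu_i\pi_\alpha/\alpha)$. Expand the identity $\alpha^{-1}\int\mathcal L_\alpha(\chi\,\varphi\circ h)\,d\pi_\alpha=0$ using (3). This gives
$$\int\mathcal A\varphi\,p_\alpha+\sum_i\int n_i\cdot\nabla\varphi\,d\beta_i^\alpha=\sum_{|\kappa|\le2}\int E^\alpha_\kappa\,\partial^\kappa\varphi, \tag{19}$$
where each $E^\alpha_\kappa$ is a bounded, compactly supported function independent of $\varphi$.

The errors have two sources. Replacing $JJ^\top(x)$ and $\Delta h(x)$ by their values at $x_s$ changes the coefficients by $O(|y|)$. Derivatives of $\chi$ produce coefficients of size $O(1/\alpha)$ supported away from $\mathcal P$. By Lemma A.1, $E_\kappa^\alpha\to0$ in $L^1$.

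The same lemma shows that the masses of the $\beta_i^\alpha$ are bounded and that $p_\alpha$ concentrates on $\mathcal D$, with mass tending to one. Together with (16), it shows that the mass of $\beta_i^\alpha$ outside any neighborhood of $\mathcal D_i$ tends to zero. So every weak limit point satisfies (4), and $p_\alpha\to p$ weakly by Lemma A.2.

**Step 2: Strong convergence of $p_\alpha$.** In $\mathcal D^\circ$, the $\beta_i^\alpha$ can be absorbed into the errors in (19). After renaming the errors,
$$\mathcal A^*(p_\alpha-p)=\sum_{|\kappa|\le2}\partial^\kappa E_\kappa^\alpha,\qquad E_\kappa^\alpha\in L^\infty,\quad E_\kappa^\alpha\to0\text{ in }L^1_{\rm loc}(\mathcal D^\circ).$$
Take a properly supported parametrix $\mathcal Q$ of order $-2$ on $\mathcal D^\circ$, so that $\mathcal Q\mathcal A^*=I-\mathcal R$ with $\mathcal R$ smoothing. Then
$$p_\alpha-p=\mathcal R(p_\alpha-p)+\sum_\kappa\mathcal Q\partial^\kappa E_\kappa^\alpha.$$
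The first term tends to zero locally uniformly, by Step 1. Pseudodifferential operators of order at most zero map $L^1\cap L^2$, with the $L^1$ norm, boundedly into weak $L^1$ [23, Chapters I and VI]. So the second term tends to zero locally in measure. Since $p_\alpha\ge0$ and $\int p_\alpha\le1=\int_{\mathcal D^\circ}p$, Scheffé's lemma gives $p_\alpha\to p$ in $L^1$.

**Step 3: The transverse law.** If $r=0$, we are done. Otherwise, let $\delta_\alpha(\nu)$ be the total variation norm of
$$\tilde\nu-\tilde\nu(ds\times\mathbb R^r)\,\gamma_{\Sigma(s)}(\xi)d\xi.$$
This is a seminorm in $\nu$, bounded by $2$ on probability measures. Let $P_t^\alpha$ be the transition kernel of MOO-LD. By invariance,
$$\delta_\alpha(\pi_\alpha)\le\int\delta_\alpha(P_t^\alpha(x,\cdot))\,\pi_\alpha(dx). \tag{20}$$

Fix $\epsilon>0$. By Step 1 and Lemma A.1, for small $\alpha$, all but $\epsilon$ of the mass of $\pi_\alpha$ lies on points $x=x_{s_0}+\sqrt\alpha\,z$, with $(s_0,z)$ in a fixed compact subset of $\mathcal D^\circ\times\mathbb R^d$. All limits below are uniform on this set.

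Start MOO-LD at such a point, subtract $x_{s_0}$, and divide by $\sqrt\alpha$. The resulting process has noise $\sqrt2\,dW$ and drift $-\alpha^{-1/2}g(x_{s_0}+\sqrt\alpha\,U)$. This drift converges locally uniformly to $-NN^\top HU$. By Girsanov's theorem, stopped on leaving a large ball, the law at a fixed time $t$ converges in total variation to that of
$$dU=-NN^\top HU\,dt+\sqrt2\,dW,\qquad U_0=z.$$
The rescaled coordinate maps $U\mapsto((s-s_0)/\sqrt\alpha,\xi)$ converge in $C^1_{\rm loc}$ to the invertible map $U\mapsto(JU,MU)$. So the law of these coordinates converges in total variation to that of $(JU_t,MU_t)$. Moreover,
$$d(JU)=\sqrt2J\,dW,\qquad d(MU)=-A(MU)dt+\sqrt2M\,dW.$$
The cross-covariance of this Gaussian pair is bounded in $t$, and (5) reads $A\Sigma+\Sigma A=2MM^\top$. Hence, as $t\to\infty$, the law of $(JU_t/\sqrt t,MU_t)$ converges in total variation to $\gamma_{2a(s_0)}\otimes\gamma_{\Sigma(s_0)}$.

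By continuity of $\Sigma$, it follows that
$$\lim_{t\to\infty}\limsup_{\alpha\to0}\ \sup_{s_0,z}\ \delta_\alpha(P_t^\alpha(x,\cdot))=0.$$
So (20) gives $\limsup_{\alpha\to0}\delta_\alpha(\pi_\alpha)\le2\epsilon$. Since $\epsilon$ is arbitrary, Step 2 completes the proof. ∎

*Proof of Theorem 3.3.* Lemma A.2 gives the claims about $p$. Lemmas A.1 and A.3 give $\pi_\alpha\to\nu_{\rm LD}$ weakly, with bounded fourth moments. This implies convergence in $W_2$. ∎

*Proof of Theorem 3.4.* By Theorem 3.2, the inner limit equals $W_2(\varrho_\alpha,\nu_{\rm SVGD})^2$. It therefore suffices to show that the normalization of $\sqrt{\pi_\alpha}$ converges to $\nu_{\rm SVGD}$.

The image of $\sqrt{\chi\pi_\alpha}\,dx$ in the coordinates $(s,\xi)$ has density
$$\alpha^{r/4}\sqrt{j(s,\sqrt\alpha\,\xi)\,\tilde\pi_\alpha(s,\xi)}.$$
By Lemma A.3, $\sqrt{\tilde\pi_\alpha}\to\sqrt{p\gamma_\Sigma}$ in $L^2$. The variable $s$ is bounded, and all $\xi$-moments of $\tilde\pi_\alpha$ are bounded by Lemma A.1. Cauchy–Schwarz therefore controls the tails and gives convergence in $L^1$. Since $j$ is bounded on the support of $\chi$, the displayed density, divided by $\alpha^{r/4}$, converges in $L^1$ to
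$$(\det a(s))^{-1/4}\sqrt{p(s)\gamma_{\Sigma(s)}(\xi)}.$$
Its integral over $\xi$ is a constant multiple of (6).

The remaining mass is negligible. Indeed, Cauchy–Schwarz and Lemma A.1 give
$$\int_{\{\chi\ne1\}}\langle x\rangle^2\sqrt{\pi_\alpha}=O(\alpha^q)\quad\text{for every }q.$$
Normalizing proves convergence in $W_2$. ∎

*Proof of Corollary 5.1.* Let $\mathcal V$ be the affine hull of the $z_i$. On $\mathcal P$, the gradients span the directions of $\mathcal V$ and have zero in their convex hull. So $J$ has rank $m-1$, and $\ker J$ is orthogonal to $\mathcal V$. The minimizer of $f_\lambda$ is $\sum_i\lambda_i\omega_iz_i/\sum_i\lambda_i\omega_i$. This gives $H=I/\ell$ and, by (5), $\Sigma=\ell I_r$.

Since $\nabla f_i\cdot\nabla\ell=\omega_i\ell-1$, we have $J\nabla\log\ell=(\omega_i-\omega_m)_{i<m}$. Let $\phi$ be the restriction of $\varphi\circ h$ to $\mathcal V$. Splitting $\Delta(\varphi\circ h)$ into tangential and normal parts gives
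$$\mathcal A\varphi=\Delta_{\mathcal V}\phi+r\nabla\log\ell\cdot\nabla\phi=\ell^{-r}\nabla_{\mathcal V}\cdot(\ell^r\nabla\phi).$$
Also $J\nabla_{\mathcal V}\lambda_i=aBn_i=n_i/\ell$. So $n_i\cdot\nabla\varphi$ is a positive multiple of the inward normal derivative of $\phi$ on the $i$th face.

By the divergence theorem, the measure $\ell^r\,d\mathrm{vol}$ satisfies (4) with nonnegative boundary measures. This identifies $\nu_{\rm LD}$. Finally, $ds=\sqrt{\det a}\,d\mathrm{vol}$, so (6) becomes $\ell^{r/2}\ell^{r/4}\,d\mathrm{vol}$. ∎
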